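# AI Safety Regulation That Benefits Both Firms Can Backfire

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laufer, Kleinberg and Heidari showed that a safety floor in an AI development chain can *backfire*, lowering the safety of the final product. They also showed that other floors are *mutualistic*, benefiting both the general-purpose developer and the domain specialist. We ask whether one regulation can do both. We work in their two-firm game with quadratic costs and linear revenue, where both firms invest in safety and performance when unregulated. At a fixed revenue share, mutual benefit implies higher safety. This implication fails when the firms bargain over the share after the floors are announced. Under egalitarian bargaining with separable costs, floors below the unregulated safety levels can benefit both firms exactly when the generalist has the lower safety cost, and all such beneficial floors backfire. We then bound the fraction of safety that survives a mutualistic regulation, in the worst case over games with interacting costs. It is $0$ under egalitarian bargaining, exactly $1/2$ under utilitarian bargaining, and between $1/2$ and $2-\sqrt2$ under Nash bargaining. When only the generalist is regulated, the egalitarian worst case is exactly $1/2$.

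## 1 Introduction

Suppose that the developer of a general-purpose AI model and the firm that adapts it both support the same safety standard. A regulator might find this reassuring. A standard only removes unsafe options, so firms that welcome it presumably want to hold each other to higher safety.

The model of Laufer, Kleinberg and Heidari [1] appears to support this reasoning. A generalist $G$ invests in performance and safety, a specialist $D$ adds to both, and they share the revenue. A floor on $D$ can backfire because $G$ shifts safety work onto $D$. Suitable floors on both firms instead raise safety and both utilities. The first mechanism hurts $D$, so one would expect $D$ to oppose the harmful regulations.

The authors of [1] leave open the shape of the two regions and the size of the effects. We study their intersection: how far can the mutualism result be strengthened into a guarantee about safety?

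**Modeling the firms' response to a standard.** The general theorems in [1] hold the revenue share fixed. Its computational section lets the firms bargain over the share after learning the regulation, using the utilitarian, Nash or egalitarian rule. We analyze this second version with one specialist. Throughout, costs are quadratic and satisfy the hypothesis of the backfiring theorem in [1].

**First insight: Mutualism and backfiring overlap.** At a fixed share, the reassuring argument is correct. With bargaining, a generalist that shifts work downstream can compensate the specialist with a larger share. For egalitarian bargaining and separable costs, we show that floors below the unregulated safety levels can benefit both firms if and only if $G$ has the lower safety cost. Every such beneficial regulation lowers safety. The running example of [1] has equal costs, so it lies exactly on the boundary of this condition.

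**Second insight: The bargaining rule determines how much safety can be lost.** The table gives the worst-case ratio of regulated to unregulated safety, over all of our games and all regulations that strictly benefit both firms.

| Revenue share | Regulated firms | Worst-case ratio |
|---|---|---|
| Fixed | Either or both | No loss |
| Utilitarian | Either or both | Exactly $1/2$ |
| Nash | Either or both | Between $1/2$ and $2-\sqrt2\approx0.586$ |
| Egalitarian | $G$ only | Exactly $1/2$ |
| Egalitarian | $D$ only | $0$ |

In our example for the last row, each firm's gain tends to $12.5\%$ and their joint utility tends to the first-best level, while safety tends to zero. The fourth row limits another finding of [1], that targeting the generalist alone does not backfire. That finding holds at a fixed share but can fail under bargaining.

## 2 Related work

**Games of AI development and regulation.** The game, the two effects and the free-riding mechanism are due to [1]. That paper also gives examples of backfiring under bargaining, but does not study regulations with both effects. The unregulated game and its bargaining solutions come from [2]. Qiu et al. [3] observe that openness regulation can benefit both firms by moving the bargained share. Tsoy [4] studies safety floors when access fees are negotiated after the upstream investment, and finds no backfiring from weak floors in that model.

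**Contracts and team production.** Our examples combine two familiar ideas. A revenue share divides incentives between two parties who both supply effort [5]. Controlling one task changes effort on related tasks [6]. Winter [7] shows that stronger rewards can lower effort in a sequential team.

**Standards that serve industry.** The idea that firms seek regulation for their own benefit goes back at least to Stigler [8]. Garella [9] shows that a minimum standard can reduce average quality in a duopoly. Our mechanism involves neither competition nor entry.

## 3 A Model of Bargaining under Safety Regulation

**Players and technology.** We index $G$ by $p=0$ and $D$ by $p=1$. Firm $p$ adds $v_p=(a_p,b_p)\ge0$ to performance and safety. Upstream safety is $\beta_0=b_0$ and final safety is $\beta_1=b_0+b_1$.

**Economic interests.** Revenue is $R=r^T(v_0+v_1)$, where $r=(r_\alpha,r_\beta)>0$. For a share $\delta\in[0,1]$, write $\bar\delta=1-\delta$. The utilities are
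$$U_G=\delta R-v_0^TC_0v_0,\qquad U_D=\bar\delta R-v_1^TC_1v_1 .$$
The symmetric matrix $C_p$ has entries $c_{p,\alpha\alpha},c_{p,\alpha\beta},c_{p,\beta\beta}$. There are no side payments.

All games in this paper are *regular*: each $C_p$ is positive definite and both entries of $C_p^{-1}r$ are positive. This restates the hypothesis of the backfiring theorem in [1]. A game is *non-interfering* if both cross terms $c_{p,\alpha\beta}$ are at most zero, and *separable* if both are zero.

**Regulation.** Floors $0\le\theta_G\le\theta_D$ require $\beta_0\ge\theta_G$ and $\beta_1\ge\theta_D$. They target only $D$ if $\theta_G=0$, and only $G$ if $\theta_D=\theta_G$.

**Gameplay.** The floors are announced, the share is set, and then $G$ and $D$ invest in turn. Either firm may abstain, which gives both zero. $D$ participates when indifferent.

An *outcome* is a share together with subgame perfect play at that share. A *bargained outcome* maximizes, over all outcomes, one of the following:

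- $U_G+U_D$ (utilitarian);
- $U_GU_D$ (Nash);
- $\min\{U_G,U_D\}$ (egalitarian).

**Mutualism and backfiring.** Fix a rule. Let its unregulated bargained outcome have share $s$, utilities $g_*,d_*$ and safety levels $\beta_0^A,\beta_1^A$. Put $t=1-s$. An outcome is *mutualistic* if $U_G>g_*$ and $U_D>d_*$. It *backfires* if $\beta_1<\beta_1^A$.

We attribute a property to a regulation when it has a bargained outcome and all its bargained outcomes have that property. We call a regulation *weak* if $\theta_G\le\beta_0^A$ and $\theta_D<\beta_1^A$.

## 4 Closed-Form Solutions

We first complete the square in each cost function. Define
$$k_p=\frac{c_{p,\alpha\beta}}{c_{p,\alpha\alpha}},\qquad \rho_p=r_\beta-k_pr_\alpha,\qquad n_p=\frac{r_\alpha}{2c_{p,\alpha\alpha}},\qquad m_p=\frac{\rho_p\,c_{p,\alpha\alpha}}{2\det C_p}.$$
The investment that maximizes joint utility is $\frac12C_p^{-1}r=(n_p-k_pm_p,\,m_p)$. Thus $m_p$ is firm $p$'s first-best safety investment. The number $\rho_p$ is the revenue from a unit of its safety after its performance adjusts. Regularity gives $m_p,\rho_p>0$ and $\omega_p:=k_pm_p/n_p<1$.

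We describe firm $p$ by two *tasks*, with *levels* $w_p,x_p$ and respective *weights* $P_p,S_p$:
$$w_p=\frac{a_p+k_pb_p}{n_p},\qquad x_p=\frac{b_p}{m_p},\qquad P_p=\frac{r_\alpha n_p}2,\qquad S_p=\frac{\rho_pm_p}2 .$$
The firm generates revenue $2(P_pw_p+S_px_p)$ at cost $P_pw_p^2+S_px_p^2$. The constraint $v_p\ge0$ becomes $x_p\ge0$ and $w_p\ge\omega_px_p$.

Put $A=P_0+S_0$ and $B=P_1+S_1$. The *loss* relative to the first best is
$$\mathcal L:=A+B-U_G-U_D=\sum_p\left[P_p(1-w_p)^2+S_p(1-x_p)^2\right].\tag{1}$$
The results of this section are proved in Appendix A.

### 4.1 Bargained outcomes without regulation

Write $\delta_0=\delta$ and $\delta_1=\bar\delta$. Without floors, firm $p$ sets both of its levels to $\delta_p$. As in [2], the utilities are
$$g(\delta)=A\delta^2+2B\delta\bar\delta,\qquad d(\delta)=2A\delta\bar\delta+B\bar\delta^2 .$$
Hence $g_*=g(s)$, $d_*=d(s)$, $\beta_0^A=sm_0$ and $\beta_1^A=sm_0+tm_1$.

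**Proposition 4.1.** *Each rule selects a unique $s\in(0,1)$. The utilitarian share has $Bs=At$, and the egalitarian share has $g_*=d_*$. Under all three rules:*

*(a) If $s\ge\frac12$, then $Bs\le At$ and $g_*\ge d_*$. If $s\le\frac12$, both inequalities are reversed.*

*(b) For $\delta<s$ we have $g_*-g(\delta)>A\delta(s-\delta)$. For $\delta>s$ we have $d(\delta)<d_*$.*

*(c) We have $g'(s)>0$ and $g_*>2Bs^2$.*

The unregulated loss satisfies
$$\mathcal L_*=At^2+Bs^2\le\max\{At,Bs\},\tag{2}$$
and every mutualistic outcome has $\mathcal L<\mathcal L_*$.

### 4.2 Equilibrium strategies with regulation

We measure departures from unregulated play at share $\delta$ by
$$E_p=2P_p(w_p-\delta_p)+2S_p(x_p-\delta_p),\qquad L_p=P_p(w_p-\delta_p)^2+S_p(x_p-\delta_p)^2 .$$
Expanding the utilities gives
$$U_G=g(\delta)+\delta E_1-L_0,\qquad U_D=d(\delta)+\bar\delta E_0-L_1.\tag{3}$$
Let $J_\delta(x_0)$, for $x_0\ge\theta_G/m_0$, be the value of $U_G$ when
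$$x_1=\max\left\{\bar\delta,\ \frac{\theta_D-m_0x_0}{m_1}\right\},\qquad w_p=\max\{\delta_p,\ \omega_px_p\}.\tag{4}$$

**Proposition 4.2.** *In every outcome with $U_D>0$, the levels satisfy (4) and $x_0$ is a local maximizer of $J_\delta$. Conversely, suppose $J_\delta$ has a unique global maximizer and $U_D>0$ there. Then $G$ chooses it or abstains, and chooses it if its value is positive.*

**Proposition 4.3.** *Every mutualistic outcome has the following properties.*

*(a) If $\delta\le s$, then $x_1>\bar\delta$ and $\beta_1=\theta_D>\beta_0$.*

*(b) If $\delta\ge s$, then $x_0>\delta$ and $\beta_0=\theta_G>\beta_0^A$.*

*In particular, safety strictly rises if $\delta=s$. The same holds for a mutual improvement at any exogenously fixed share in $(0,1)$.*

## 5 Examples

By Proposition 4.3, a mutualistic regulation can backfire only by moving the share. We show that a move in either direction can do so. The proofs are in Appendix B.

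### 5.1 Regulating the specialist can remove almost all safety.

For small $\eta>0$, let $r=(2,2\eta)$, and give $G$ and $D$ the respective costs
$$\frac{a^2}{\eta}+\eta b^2\qquad\text{and}\qquad\frac{\big(a-(\eta^{-1}-\eta)b\big)^2}{\eta}+\frac{b^2}{\eta^2}.$$
Safety earns little revenue directly, and $G$ supplies it cheaply. For $D$, safety is expensive but strongly complementary to performance.

**Proposition 5.1.** *Under egalitarian bargaining, the floors $(0,\eta)$ are mutualistic in this game for all small $\eta$. In the limit $\eta\to0$, they raise each utility from $4/9$ to $1/2$ and lower safety from $1/3$ to $0$.*

*Under the same rule, mutualistic floors on $D$ alone also give safety ratios arbitrarily close to zero in games with nonnegative cross terms.*

The floor is far below unregulated safety, so it binds only if $G$ withdraws its own safety work. Once it binds, it commits $D$ to high performance. Both firms value that commitment, and $D$ is paid for it through the share.

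The games in the second statement satisfy the stronger, two-sided bound on cross terms assumed in the mutualism theorem of [1]. That hypothesis therefore gives no protection either.

### 5.2 Regulating the generalist alone can backfire.

**Proposition 5.2.** *Under egalitarian bargaining, for every $\epsilon>0$ some non-interfering game has a mutualistic floor on $G$ alone with $\beta_1/\beta_1^A<\frac12+\epsilon$.*

Here the floor raises $G$'s investment, and $G$ is compensated with a larger share. The specialist supplied nearly all of the safety, and it now has less reason to do so.

### 5.3 Utilitarian and Nash bargaining do not prevent the overlap.

**Proposition 5.3.** *For every $\epsilon>0$, some non-interfering game has a mutualistic regulation with $\beta_1/\beta_1^A<\frac12+\epsilon$ under utilitarian bargaining. The same holds under Nash bargaining with $2-\sqrt2$ in place of $\frac12$.*

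## 6 A General Characterization

These examples use strongly asymmetric cost interactions to make the loss large. We now show that the overlap itself needs no interaction. We then limit how much worse the examples can be made.

### 6.1 Weak floors can be mutualistic under egalitarian bargaining.

At the egalitarian share, define
$$\Lambda=g'(s)-d'(s),\qquad I_p=m_p+\frac{\Lambda}{\rho_p}.$$

**Theorem 6.1.** *Consider a regular game with egalitarian bargaining.*

*(a) Every weak mutualistic regulation backfires.*

*(b) If $I_0>I_1$, a weak mutualistic regulation exists.*

*(c) If the game is non-interfering and $I_0\le I_1$, none exists.*

*In particular, a separable game has a weak mutualistic regulation if and only if $c_{0,\beta\beta}<c_{1,\beta\beta}$.*

The proof is in Appendix C. To see the idea, lower $G$'s share by $\epsilon$. To first order, $G$ is compensated if $D$ adds $\epsilon I_1$ units of safety. In return for its larger share, $D$ will tolerate $G$ withdrawing $\epsilon I_0$ units. When $I_0>I_1$, both firms can gain while the total falls.

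Exchanging $C_0$ and $C_1$ preserves $\Lambda$ and exchanges $I_0$ and $I_1$. So whenever $I_0\ne I_1$, at least one of the two orderings of the same firms has a mutualistic regulation that backfires.

### 6.2 Half of the safety survives under utilitarian and Nash bargaining.

**Theorem 6.2.** *In a regular game, every mutualistic bargained outcome satisfies $\beta_1\ge\frac12\beta_1^A$ in each of these cases:*

*(a) The rule is utilitarian or Nash, and the floors are arbitrary.*

*(b) The rule is any of the three, and only $G$ is regulated.*

Together with Proposition 4.3 and Section 5, this establishes the table in the introduction.

The proof, in Appendix D, separates the two directions in which the share can move. If the share rises enough to halve $D$'s safety work, compensating $D$ costs more than the firms can gain. If the share falls and safety is more than halved, both floors must bind. We show that a utilitarian or Nash bargain would then prefer a higher share.

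## 7 Conclusion

When the revenue share can be renegotiated, support from both firms does not certify that a standard improves safety. In the games studied here, it certifies that half of the safety remains under utilitarian or Nash bargaining. Under egalitarian bargaining it certifies no positive fraction.

We have not determined the exact Nash constant in $[\frac12,2-\sqrt2]$. The converse in Theorem 6.1 is proved only for non-interfering games. It would also be useful to know which guarantees extend to several specialists or to non-quadratic costs.

## A Game Solving

**Proof of Proposition 4.1.** The unregulated game is symmetric under $(A,g,\delta)\leftrightarrow(B,d,\bar\delta)$. It therefore suffices to prove the first halves of (a) and (b). We have
$$g(s)-d(s)=As(s-2t)+Bt(2s-t).\tag{5}$$
If $\frac12\le s<1$ and $Bs\ge At$, this gives
$$g(s)-d(s)\ \ge\ \frac As(s-t)(s^2-st+t^2)\ \ge\ 0,\tag{6}$$
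and the first inequality is strict when $Bs>At$.

- *Utilitarian.* The loss $A\bar\delta^2+B\delta^2$ has its unique minimum where $Bs=At$. Then (6) gives (a).
- *Nash.* The product $gd$ vanishes at $0$ and $1$. Its logarithm is strictly concave, being a sum of logarithms of affine functions. At the unique maximizer, $g'/g_*=-d'/d_*$. This common value is positive, because $g'(s)\le0$ requires $s>\frac12$ while $d'(s)\ge0$ requires $s<\frac12$. Hence $g'(s)+d'(s)=2(At-Bs)$ has the sign of $g_*-d_*$. For $s\ge\frac12$, (6) now excludes $Bs>At$, which proves (a).
- *Egalitarian.* The function $g-d$ changes sign on $[0,1]$. Let $s$ be a root. Then (6) gives (a). Part (b), deduced from (a) below, shows that this root is the unique maximizer of $\min\{g,d\}$.

Let $Q=As+2B(1-2s)$. Clearly $Q>0$ if $s\le\frac12$. Otherwise (a) and $t(2s-1)\le s^2/4$ give $2B(2s-1)\le As/2$, so again $Q>0$. Parts (b) and (c) follow from the identities
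$$g_*-g(\delta)=(s-\delta)\big[A\delta+Q+2B(s-\delta)\big],\qquad g'(s)=As+Q,\qquad g_*=2Bs^2+sQ.\qquad\square$$

**Proof of Proposition 4.2.** By (3), a participating $D$ minimizes $L_1$. For a given $x_p$, the feasible $w_p$ that minimizes $L_p$ is the one in (4). Since $\omega_p<1$, the resulting $L_p$ equals $S_p(\delta_p-x_p)^2$ for $x_p\le\delta_p$ and strictly increases afterwards. This gives $D$'s response in (4).

If $U_D>0$, then $D$ still participates after small changes to $G$'s investment. So $w_0$ satisfies (4), and $x_0$ locally maximizes $J_\delta$. The converse holds because $J_\delta(x_0)$ bounds $G$'s utility from every investment with safety level $x_0$ that $D$ accepts. $\square$

We record three consequences of (4). Put $\tau=(\theta_D-\bar\delta m_1)/m_0$.

- **(F1)** $E_p$ has the sign of $x_p-\delta_p$.
- **(F2)** As a function of $x_0$, $E_1$ is convex. It vanishes for $x_0\ge\tau$ and has slope at most $-\rho_1m_0$ for $x_0<\tau$.
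- **(F3)** $L_0$ is $S_0(\delta-x_0)^2$ plus a nondecreasing term that vanishes for $x_0\le\delta$. With (F2), this makes $J_\delta$ strictly decreasing for $x_0\ge\delta$.

**Proof of Proposition 4.3.** If $\delta\le s$, then $U_G>g_*\ge g(\delta)$, so $E_1>0$ by (3). Now (F1) and (4) give (a).

If $\delta\ge s$, then $U_D>d_*\ge d(\delta)$, so $E_0>0$ and $x_0>\delta$. By (F3), a local maximizer above $\delta$ lies at the floor. This gives (b).

At any unchanged share, the same argument gives $x_0>\delta$ and $x_1>\bar\delta$, so safety rises. $\square$

## B Proofs for the Examples

Any positive numbers $P_p,S_p,m_p$ arise from a regular non-interfering game. To see this, set $\rho_p=2S_p/m_p$, $r=(1,\min_p\rho_p)$ and $k_p=r_\beta-\rho_p\le0$. Give firm $p$ the cost
$$\frac{(a+k_pb)^2}{4P_p}+\frac{S_pb^2}{m_p^2}.$$
In a non-interfering game, (4) gives $w_p=\delta_p$.

For floors $\theta_G=xm_0$ and $\theta_D=xm_0+m_1$, the *compliant profile* at share $\delta$ has $x_0=x$, $x_1=1$, and $w_p$ as in (4).

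**Lemma B.1.** *Consider these floors in a regular game with $\rho_0\le\rho_1$ and $S_0<2S_1$.*

*(a) At every share, $x$ is the unique global maximizer of $J_\delta$. Any other local maximizer gives unregulated play.*

*(b) Use the Nash or egalitarian rule, and suppose some compliant profile has $U_G>g_*$ and $U_D>d_*$. Then the bargained outcomes are exactly the maximizers of the rule's objective among compliant profiles with nonnegative utilities.*

*Proof.* (a) If $\delta\le x$, apply (F3). Otherwise $\tau=x+\delta m_1/m_0>x$. On $[x,\tau)$ the slope of $J_\delta$ is at most
$$m_0\big[\rho_0(\delta-x_0)-\rho_1\delta\big]\le-m_0\rho_0x_0,$$
so $J_\delta$ strictly decreases on $[x,\tau]$. Beyond $\tau$ we have $J_\delta=g(\delta)-L_0\le g(\delta)$, whose only possible local maximizer is $\delta$. Finally,
$$J_\delta(x)\ge g(\delta)+2S_1\delta^2-S_0(\delta-x)^2>g(\delta).$$

(b) Maximizers exist by continuity. They have positive utilities, so they are outcomes by Proposition 4.2. A non-compliant outcome either has $U_D=0$ or consists of unregulated play. Its objective is thus at most the unregulated optimum. $\square$

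In the limits $\eta\to0$ below, the utilities converge uniformly in $\delta$ and each limiting objective has a unique maximizer. All maximizing shares therefore converge to it.

**Proof of Proposition 5.1.** The game has $P_0=P_1=S_0=m_1=\eta$ and $S_1=m_0=1$. Lemma B.1 applies with $x=0$.

The unregulated utilities tend to $2\delta\bar\delta$ and $\bar\delta^2$. Hence $s\to\frac13$, $g_*=d_*\to\frac49$ and $\beta_1^A\to\frac13$. The compliant utilities tend to $2\delta$ and $1-2\delta$. Their minimum is largest at $\delta=\frac14$, where both equal $\frac12$. Regulated safety is $\eta$.

For the second statement, fix $\eta<\frac14$ and let $N$ be large. Take $r=(2,2)$, floors $(0,1)$, and costs
$$\frac{(a+(1-\eta^2)b)^2}{N}+\eta^3b^2\qquad\text{and}\qquad\frac{a^2}{N}+b^2 .$$
Then $P_0=P_1=N$, $S_0=\eta$, $m_0=1/\eta$ and $S_1=m_1=1$. The game is regular for $N>1/\eta$, and Lemma B.1 applies with $x=0$.

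As $N\to\infty$, we have $s\to\frac12$. Also $g'/N\to1$ and $d'/N\to-1$ along shares tending to $\frac12$. By (3), the compliant profile at $\delta=s-\frac3{8N}$ has
$$U_G-g_*\to-\tfrac38+\tfrac12-\tfrac\eta4>0,\qquad U_D-d_*\to\tfrac38-\tfrac\eta2-\tfrac14>0.$$
Since $g_*=d_*$, every egalitarian outcome is then mutualistic and compliant. The safety ratio tends to $2\eta/(1+\eta)$, which is arbitrarily small. $\square$

**Proof of Proposition 5.2.** Take $P_0=P_1=S_1=m_0=\eta$ and $S_0=m_1=1$. As $\eta\to0$, we have $s\to\frac23$, $g_*=d_*\to\frac49$ and $\beta_1^A\to\frac13$.

Fix $x\in(1,\frac43)$ and set $\theta_G=\theta_D=x\eta$. The specialist always participates and plays $w_1=x_1=\bar\delta$. By (F3), $G$ plays $x_0=x$ or abstains.

When $G$ participates, the utilities tend to $2\delta x-x^2$ and $2\bar\delta x$. Their minimum is largest at $\bar\delta=(2-x)/4$, where both equal $x(2-x)/2>\frac49$. The safety ratio tends to $3(2-x)/4$, which approaches $\frac12$ as $x\uparrow\frac43$. $\square$

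**Proof of Proposition 5.3.** *Nash.* Take $P_0=P_1=m_1=\eta$ and $S_0=S_1=m_0=1$. Then $s=\frac12$ and $g_*=d_*\to\frac34$.

Use Lemma B.1 with $1-1/\sqrt2<x<\frac12$. The compliant utilities tend to $2\delta(1+x)-x^2$ and $2\bar\delta(1+x)-1$. Their product is largest at $\delta=(1+x)/4$, where both equal $1-(1-x)^2/2>\frac34$. The safety ratio tends to $2x$, which can be arbitrarily close to $2-\sqrt2$.

*Utilitarian.* Fix a small $\zeta>0$, then a sufficiently small $\lambda>0$, and let $N$ be large. Use Lemma B.1 with
$$P_0=N\lambda,\quad P_1=N(1-\lambda),\quad S_0=m_0=1,\quad S_1=\tfrac1\lambda-2+\zeta,\quad m_1=\tfrac1N,\quad x=(\tfrac12+2\zeta)\lambda .$$
The unregulated share $s=A/(A+B)$ satisfies $(A+B)(s-\lambda)=(1-\zeta)\lambda$. On $[\lambda,s]$, both $g'/N$ and $-d'/N$ tend to $2(1-3\lambda+3\lambda^2)$. So $g_*-g(\lambda)$ and $d(\lambda)-d_*$ both tend to
$$T=2(1-3\lambda+3\lambda^2)(1-\zeta)\lambda .$$
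By (3), the compliant profile at share $\lambda$ has
$$U_G-g_*\to2S_1\lambda^2-(\lambda-x)^2-T=2\zeta\lambda+O(\lambda^2),$$
$$U_D-d_*\to T-2(1-\lambda)(\lambda-x)-S_1\lambda^2=2\zeta\lambda+O(\lambda^2).$$
It is therefore a mutualistic outcome.

It is also the unique utilitarian outcome. The compliant loss $P_0\bar\delta^2+P_1\delta^2+(1-x)^2$ is uniquely minimized at $\lambda$, where it is at most $N\lambda+1$. For $\delta\le\frac12$, the compliant profile gives $U_D\ge P_1/4-S_1>0$, so $G$ plays it or abstains. For $\delta>\frac12$, a participating $D$ sets $w_1=\bar\delta$, so $\mathcal L\ge P_1/4>N\lambda+1$. Abstention gives total utility zero.

The safety ratio tends to $x/\lambda=\frac12+2\zeta$. $\square$

## C Proving the Overlap Result

We prove Theorem 6.1. Expanding gives $tg'(s)+sd'(s)=2(d_*-g_*)=0$. Hence
$$g'(s)=s\Lambda,\qquad d'(s)=-t\Lambda,\tag{7}$$
and $\Lambda>0$ by Proposition 4.1(c).

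**Part (a).** For weak floors, Proposition 4.3(b) excludes $\delta\ge s$. So $\delta<s$, and Proposition 4.3(a) gives $\beta_1=\theta_D<\beta_1^A$.

**Part (b).** Choose $0<h_0<\Lambda/\rho_0$ and $h_1>\Lambda/\rho_1$ with $m_0+h_0>m_1+h_1$. For small $\epsilon>0$, set
$$\delta=s-\epsilon,\qquad\theta_G=\delta m_0-h_0\epsilon,\qquad\theta_D=\theta_G+\bar\delta m_1+h_1\epsilon .$$
These floors are weak, since $\theta_G<sm_0$ and $\theta_D=\beta_1^A-\epsilon(m_0+h_0-m_1-h_1)$.

Suppose both firms meet the floors exactly. Then $w_p=\delta_p$ for small $\epsilon$, because $\omega_p<1$. By (3) and (7),
$$U_G=g_*+\epsilon s(\rho_1h_1-\Lambda)+O(\epsilon^2)>g_*,$$
$$U_D=d_*+\epsilon t(\Lambda-\rho_0h_0)+O(\epsilon^2)>d_* .$$
Between $G$'s floor and $\tau$ we have $x_0=\delta+O(\epsilon)$, so $J_\delta$ has slope at most $-\delta\rho_1m_0+O(\epsilon)<0$. Beyond $\tau$, we have $J_\delta\le g(\delta)<g_*$. By Proposition 4.2, the profile is an outcome. The supremum of $\min\{U_G,U_D\}$ over outcomes thus exceeds $g_*=d_*$.

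It remains to show that this supremum is attained. By (1), investments are bounded along a maximizing sequence, so we may pass to a limit. In the limit $U_D>0$, hence $\delta<1$, and $D$ best-responds by (4). Suppose $G$ had a strictly better investment there. Adding a little performance would keep it strictly better and make $D$'s participation strict. It would then be a profitable deviation far along the sequence, a contradiction. So bargained outcomes exist, and all are mutualistic.

**Part (c).** Suppose weak floors have a mutualistic outcome. As in (a), $0<\delta<s$ and $\beta_1<\beta_1^A$.

The functions $(g_*-g(\delta))/\delta$ and $(d_*-d(\delta))/\bar\delta$ are convex, because $g(\delta)/\delta$ and $d(\delta)/\bar\delta$ are affine. They vanish at $s$, where by (7) their slopes are $-\Lambda$ and $\Lambda$. So (3) gives
$$E_1>\frac{g_*-g(\delta)}{\delta}\ge\Lambda(s-\delta),\qquad E_0>\frac{d_*-d(\delta)}{\bar\delta}\ge-\Lambda(s-\delta).$$
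Without interference, $E_p=\rho_pm_p(x_p-\delta_p)$. Therefore
$$\beta_1-\beta_1^A=\frac{E_0}{\rho_0}+\frac{E_1}{\rho_1}-(s-\delta)(m_0-m_1)>(s-\delta)(I_1-I_0)\ge0,$$
a contradiction.

Finally, a separable game has $\rho_0=\rho_1=r_\beta$ and $m_p=r_\beta/(2c_{p,\beta\beta})$. This gives the last statement of the theorem. $\square$

## D Proving the One-Half Bound

We prove Theorem 6.2. Fix a mutualistic bargained outcome, and suppose for contradiction that $\beta_1<\frac12\beta_1^A$.

### D.1 The case $\delta\ge s$, under any rule

Proposition 4.3(b) gives $x_0>s$, so we must have $x_1<t/2$. By (4), $\bar\delta$ and $w_1$ are also below $t/2$. Thus $D$'s tasks contribute at least $B(1-t/2)^2\ge Bs$ to $\mathcal L$. If $s\le\frac12$, then $\mathcal L_*\le Bs$ by (2) and Proposition 4.1(a), a contradiction.

Now let $s>\frac12$, and put $\xi=(P_0w_0+S_0x_0)/A>0$. Then
$$2Ast+Bt^2<U_D\le2A\xi\bar\delta+B\bar\delta^2\le A\xi t+Bt^2/4 .$$
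Hence $\xi-1>2s-1+3Bt/(4A)>0$. By convexity, $G$'s tasks contribute at least
$$A(\xi-1)^2\ge A(2s-1)^2+\tfrac32Bt(2s-1)$$
to $\mathcal L$. Adding the two contributions and using (5),
$$\mathcal L-\mathcal L_*\ge As(s-2t)+Bt\left(3s-\tfrac12-\tfrac34t\right)=g_*-d_*+Bt\left(\tfrac12-\tfrac34t\right)>0 .$$
This is again a contradiction.

When $\theta_D=\theta_G$, Proposition 4.3(a) excludes $\delta\le s$. Part (b) of the theorem is therefore proved.

### D.2 The case $\delta<s$: a first-order condition

Proposition 4.3(a) gives $\theta_D=\beta_1<\frac12(sm_0+tm_1)$. It follows that $\tau<s/2$ at every share below $s$. At our outcome, $x_0<\tau<s/2$.

**Lemma D.1.** *At every share $\delta<s$, the set $\{x:J_\delta(x)>g_*\}$ is either empty or an interval starting at $G$'s floor, and $J_\delta$ strictly decreases on it.*

*Proof.* Suppose $J_\delta(x)>g_*$. Then $\delta E_1>0$, so $x<\tau$. By (F2), the right derivative of $\delta E_1$ at $x$ is at most $-\delta E_1/(\tau-x)<0$. If $x\ge\delta$, then $L_0$ is increasing, so $J_\delta$ has negative right derivative.

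If $x<\delta$, Proposition 4.1(b) gives
$$\delta E_1>A\delta(s-\delta)+S_0(\delta-x)^2\ge S_0(\delta-x)(s-x)\ge2S_0(\delta-x)(\tau-x).$$
The derivative of $-L_0$ is $2S_0(\delta-x)$, so the right derivative of $J_\delta$ is again negative.

Thus $J_\delta$ strictly decreases on each component of the set. A component cannot begin above the floor, since $J_\delta$ would equal $g_*$ at its left endpoint. $\square$

By Lemma D.1 and Proposition 4.2, $G$ is at its floor. At slightly larger shares, meeting both floors exactly still gives $U_G>g_*$ and $U_D>0$. The same two results show that these profiles are outcomes too.

As the share increases in this way, $x_0$ and $x_1$ stay constant. Each $w_p$ either stays constant or tracks the firm's share. Call a task *free* if it tracks the share and *frozen* otherwise. Let $F_p$ be the total weight of firm $p$'s free tasks. By (4), $G$'s frozen tasks have levels in $[0,x_0]\subset[0,s/2)$.

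The right derivatives of $U_G$ and $U_D$ in the share are $R-2\delta F_1$ and $-(R-2\bar\delta F_0)$. Optimality of the bargain therefore requires
$$R-2\delta F_1\le\mu\,(R-2\bar\delta F_0),\tag{8}$$
where $\mu=1$ for the utilitarian rule and $\mu=U_G/U_D$ for the Nash rule.

### D.3 Utilitarian bargaining

Here (8) reads $\delta F_1\ge\bar\delta F_0$. By (1),
$$\mathcal L\ge(A-F_0)(1-s/2)^2+F_0\bar\delta^2+F_1\delta^2\ge(A-F_0)t+F_0\bar\delta\ge At=\mathcal L_* .$$
This contradicts mutualism.

### D.4 Nash bargaining

Put $\nu=g_*/d_*=-g'(s)/d'(s)$. If $s\le\frac12$, then $\nu\le1$. If $s>\frac12$, we claim that
$$1\le\nu<2s\qquad\text{and}\qquad s<\tfrac34.\tag{9}$$
To see this, let $M=2Bt-A(3-4s)$. Then
$$g_*-2sd_*=s^2M,\qquad g'(s)+2sd'(s)=-2sM-2B(2s-1).$$
Both left sides have the sign of $\nu-2s$. This forces $M<0$, which together with Proposition 4.1(a) gives (9).

Set $\kappa=1$ if $s\le\frac12$, and $\kappa=\frac23$ otherwise. In both cases $\nu\le1/\kappa$. Define $z(\delta)=\bar\delta+\kappa\delta$.

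**Step 1: Eliminating the specialist's tasks.** By Proposition 4.1(c), $R\ge U_G/\delta>g_*/s>2Bs$. So both sides of (8) are positive, and (8) remains true for the larger value $\mu:=U_G/d_*$. We use this value from now on. Note that $\mu>\nu$.

Let $X$ be the revenue generated by $G$, let $K$ be its cost, and write $z=z(\delta)$. A task of $D$ with weight $W$ and level $\ell$ contributes $W[z^2-(z-\ell)^2]$ to $\kappa U_G+U_D$. A free task has $z-\ell=\kappa\delta$. Hence
$$\kappa U_G+U_D\le zX-\kappa K+Bz^2-\kappa^2\delta^2F_1 .$$
Multiplying (8) by $\kappa^2\delta/2$ and using $\delta R=U_G+K$ gives
$$-\kappa^2\delta^2F_1\le\tfrac{\kappa^2}2(\mu-1)(U_G+K)-\kappa^2\mu\delta\bar\delta F_0 .$$
Since $U_G=\mu d_*$ and $U_D>d_*$, these combine to
$$\Psi(\mu)<\Phi(\mu),\tag{10}$$
where
$$\Psi(u)=d_*\left[1+\kappa u+\tfrac{\kappa^2}2u(1-u)\right],$$
$$\Phi(u)=Bz^2+zX-\kappa K+\tfrac{\kappa^2}2(u-1)K-\kappa^2u\delta\bar\delta F_0 .$$

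**Step 2: Replacing $\mu$ by $\nu$.** The function $\Phi$ is affine, with slope $\kappa^2(K/2-\delta\bar\delta F_0)$. Per unit weight, a frozen task of $G$ contributes at most $s^2/8$ to the bracket. A free task contributes $\frac32\delta^2-\delta\le\delta^2/6$, because $\delta<\frac34$. So the slope is at most $\kappa^2As^2/6$.

All of $G$'s levels are below $s$, so $\mathcal L\ge At^2$. With $U_D>d_*$, this gives $U_G\le g_*+Bs^2$. Therefore
$$\frac{\Psi(\mu)-\Psi(\nu)}{\mu-\nu}=\frac{\kappa^2}2\left[\left(\tfrac2\kappa+1\right)d_*-U_G-g_*\right]\ge\frac{\kappa^2}2\,(d_*-Bs^2)\ge\frac{\kappa^2As^2}6 .$$
The first inequality uses $\nu\le1/\kappa$. The second says that $Bs^2+As^2/3\le Bt^2+2Ast$. For $s\le\frac12$ this holds term by term. For $s>\frac12$ it follows from $Bs\le At$ and $s/3\le t$.

Thus $\Psi$ rises at least as much as $\Phi$ between $\nu$ and $\mu$, and (10) implies
$$\Psi(\nu)<\Phi(\nu).\tag{11}$$

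**Step 3: Comparing tasks.** Define
$$f(\xi,\delta)=2z(\delta)\xi-\left[\kappa-\tfrac{\kappa^2}2(\nu-1)\right]\xi^2,\qquad H(\delta)=f(\delta,\delta)-\kappa^2\nu\delta\bar\delta .$$
Then $\Phi(\nu)$ is $Bz(\delta)^2$ plus a weighted sum over $G$'s tasks. A free task enters with value $H(\delta)$, and a frozen task at level $\xi$ enters with value $f(\xi,\delta)$.

At the unregulated Nash outcome, all tasks are free and (8) is an equality with $\mu=\nu$. The calculation in Step 1 is then exact, and gives
$$\Psi(\nu)=Bz(s)^2+AH(s).$$
Put $q=B/A$. To contradict (11), it suffices to prove the following for all $\xi\in[0,s/2]$:
$$H(\delta)+qz(\delta)^2\le H(s)+qz(s)^2,\tag{12}$$
$$f(\xi,\delta)+qz(\delta)^2\le H(s)+qz(s)^2.\tag{13}$$

*Suppose $s\le\frac12$.* Then $z\equiv1$ and $H(\delta)=\delta+(1-\nu)(\delta-\frac32\delta^2)$. Since $0<\nu\le1$, this function increases on $[0,\frac12]$, which gives (12). Also $f(\xi,\delta)\le2\xi\le s\le H(s)$, which gives (13).

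*Suppose $\frac12<s<\frac34$.* Now $q\le t/s<1$, and
$$z(\delta)=1-\tfrac\delta3,\qquad f(\xi,\delta)=2z(\delta)\xi-\tfrac{8-2\nu}9\xi^2,\qquad 9H(\delta)=(18-4\nu)\delta-(14-6\nu)\delta^2 .$$
The derivative of $9(H+qz^2)$ is
$$18-4\nu-(28-12\nu)\delta-2q(3-\delta).$$
It decreases in $\delta$, because $\nu<\frac32$ and $q<1$. At $\delta=s$ it increases in $\nu$. Using $\nu\ge1$ and $q\le t/s$, it is therefore at least $(22s-18s^2-6)/s$ on $[0,s]$. This numerator is concave and is positive at $s=\frac12$ and $s=\frac34$. So (12) holds.

For (13), we first note that $\delta>7s/12$. Otherwise all of $G$'s levels would be at most $7s/12$, and since $s\ge\frac{24}{49}$ we would have $\mathcal L\ge A(1-7s/12)^2\ge At\ge\mathcal L_*$. Hence $z(\delta)\le1-7s/36$, and
$$z(\delta)^2-z(s)^2\le\frac{5s}{36}\left(2-\frac{19s}{36}\right)\le\frac s4 .$$
Since $f$ increases in $\xi$ on $[0,s/2]$, we also have $f(\xi,\delta)\le s-(15-2\nu)s^2/36$. So the right side of (13) exceeds the left by at least
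$$\frac s{36}\Big[36-41s-2\nu(8-11s)-9q\Big].$$
We bound the last two terms in the bracket.

- We have $2\nu(8-11s)\le11-12s$. By (9) it suffices to check $\nu=1$ and $\nu=2s$, where the slack is $5(2s-1)$ and $11(2s-1)^2$ respectively.
- We have $9q\le9t/s\le21-24s$, because $(2s-1)(4s-3)\le0$.

The bracket is therefore at least $4-5s>0$, which proves (13).

Together, (12) and (13) give $\Phi(\nu)\le\Psi(\nu)$. This contradicts (11) and completes the proof of Theorem 6.2. $\square$
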